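# Benign Overfitting with More Samples than Dimensions: Neural Networks Trained by Gradient Descent from Vanishing Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Proofs that trained neural networks can fit noisy labels and still generalize typically assume either that the input dimension $p$ exceeds the sample size $n$, or that the noise is fit in the kernel regime. We remove both assumptions. We study wide two-layer networks trained by unregularized gradient descent on $n=p^\kappa$ samples, for any $1<\kappa<2$. The initialization variance is $\rho$ times the scale at which the kernel regime begins, and $\rho$ may be any inverse power of $p$.

For noisy linear regression, we prove that gradient descent converges to an interpolating network, and we determine its excess risk to leading order. As $\rho\to0$ it is
$$\frac pn+\frac{\sqrt\pi}{16}\,\frac n{p^2}\,\log^{3/2}\frac1\rho .$$
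For the logistic loss on Gaussian mixtures, including XOR clusters, with any noise rate below $1/2$, we prove that gradient descent fits all but a vanishing fraction of the corrupted labels while its test error tends to the Bayes error. In both cases the network memorizes through features that it builds from the noise itself.

## 1 Introduction

A neural network can fit corrupted labels and still predict well [ZBH+17]. Frei, Chatterji and Bartlett [FCB22] proved that this *benign overfitting* [BLLT20] occurs for two-layer networks trained by gradient descent from a small initialization. Their proof needs $p\gtrsim n^2$, which makes the samples nearly orthogonal. They asked what happens when the network has enough parameters to interpolate but $n>p$, and what happens when the optimal classifier is nonlinear.

The first question calls for a different mechanism. When $p\gg n$, a linear function can fit all the labels. When $n\gg p$, no linear function fits a noticeable part of the noise. A network with a large initialization can fall back on its random features, as a kernel method does. A network started near zero instead grows new features out of the noise. Small initialization favors solutions with few features [GWB+17, LLL21], whereas benign overfitting needs the noise to be spread over many. So it is not clear that the outcome should be benign.

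We show that it is, throughout $p\ll n\ll p^2$ and for every polynomially small initialization. In regression we also compute the cost. Dividing the initialization variance by any power of $p$ multiplies the risk due to memorization by only $\Theta(\log^{3/2}p)$.

The mechanism is as follows. Once the signal has been learned, the residuals are proportional to a fixed noise vector $\xi$. The neurons then perform a power iteration on the random matrix $\frac1n\sum_i\xi_i(x_ix_i^\top-I)$. Its spectrum is a semicircle, with no gap at the edge. After the weights have grown by a polynomial factor, about $p/\log^{3/2}p$ eigenvectors are still competing. This is far more than the roughly $n/p$ features that parameter counting requires for interpolation, and their contributions at a test point average out. The work lies in showing that this picture survives when the memorized noise feeds back into the residuals.

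### 1.1 Related Work

Benign overfitting outside the kernel regime has been proved for convolutional networks [CCBG22, KCCG23], non-smooth activations [XG23], KKT points of the margin problem [FVBS23, KYS23], and XOR data [XWF+23, MZC23]. These results need $p\gg n$. Karhadkar et al. [KGM+24] reached $p\gtrsim n$ for the hinge loss. Hashimoto [Has25] went beyond nearly orthogonal data, for mixtures without label flips.

For $n\gg p$, benign overfitting is understood for kernels [LRZ20, GMMM21] and for networks in the kernel regime [MZ22, HHLS23]. Montanari and Urbani [MU25] and Martin, Biroli and Bach [MBB26] study overfitting with feature learning at $n\asymp p$ and $n\asymp p^2$ respectively, using non-rigorous dynamical mean-field theory. Erba et al. [ETZK25] analyze regularized global minimizers of quadratic networks at $n\asymp p^2$. We know of no earlier proof that gradient descent overfits benignly when $n\gg p$ and the noise is fit outside the kernel regime.

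Our networks are close to their second-order Taylor expansions, an idea also used in [BL20]. This links them to overparameterized matrix sensing, where small initialization is known to recover low-rank signals [LMZ18, SS21]. We study the later phase, in which the noise is fit. The hyperbolic sine in our solution appears in the work of Woodworth et al. [WGL+20] on diagonal networks. There it is exact because the measurements commute, and ours do not.

Our concentration argument serves the same purpose as the leave-one-out sequences of [MWCC20] and the virtual sequences of [SZ24], from which we take the idea of isolating the data along one direction. Our classification proof uses the relative energy method from partial differential equations [Daf79].

## 2 Preliminaries

### 2.1 Notation

For $v,w\in\mathbb R^n$, let $\langle v,w\rangle_n=\frac1n\sum_iv_iw_i$ and $\|v\|_n^2=\langle v,v\rangle_n$, and let $vw$ be the entrywise product. The Euclidean norm is $\|\cdot\|$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a polynomial $F$ of degree at most two, $B_F$ is the symmetric matrix of its quadratic part. The modified Bessel functions of the first kind are $I_1,I_2$. We put
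$$\omega=\sqrt{p/n},\qquad \beta=p/\sqrt n,\qquad \epsilon=\omega+1/\beta,\qquad \Lambda=\log p .$$
Constants $c,C>0$ may depend on the fixed parameters below, but not on $C_0$. The notation $\tilde O$ also hides powers of $\Lambda$.

### 2.2 Setting

We draw $n$ independent samples from one of two models.

**(L) Noisy linear regression.** Here $x\sim\mathsf N(0,I_p)$, and $y$ is $\langle u_*,x\rangle$ plus independent $\mathsf N(0,1)$ noise, with $\|u_*\|\le1$. The loss is $\ell(y,f)=\frac12(y-f)^2$.

**(M) Noisy mixture classification.** Fix points $\nu_1,\dots,\nu_K\in\mathbb R^d$ and positive cluster probabilities. Fix also a polynomial $q_0$ of degree at most two with $q_0(\nu_l)\in\{\pm1\}$ for all $l$. Identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^p$. Draw a cluster $l$, then $x\sim\mathsf N(\mu\nu_l,I_p)$. The clean label $\tilde y=q_0(\nu_l)$ is flipped independently with probability $\eta\in(0,1/2)$ to give $y$. The loss is $\ell(y,f)=\log(1+e^{-yf})$.

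**Example 2.1.** The points $\pm1$ with $q_0(t)=t$ give the Gaussian mixture of [FCB22]. The points $\pm e_1,\pm e_2$ with $q_0(t)=t_1^2-t_2^2$ give XOR clusters.

The network is
$$f(x;\theta)=b+\sum_{j=1}^ma_j\phi(\langle w_j,x\rangle),\qquad\theta=(W,b),$$
where the $a_j$ are independent, uniform on $\{\pm1/\sqrt m\}$, and not trained. We assume that $\phi'$ is Lipschitz, that $\phi$ is $C^3$ near zero, and that $\phi(0)=0$, $\phi'(0)\ne0$ and $\phi''(0)\ne0$. Examples are GELU, SiLU, shifted softplus and the smoothed leaky ReLU of [FCB22].

We initialize $b=0$ and $w_j\sim\mathsf N(0,\sigma_{\rm init}^2I_p)$ independently, and run
$$\theta^{(k+1)}=\theta^{(k)}-\alpha\nabla\hat L(\theta^{(k)}),\qquad \hat L(\theta)=\frac1n\sum_i\ell(y_i,f(x_i;\theta)).$$
Fix $\kappa\in(1,2)$, an arbitrarily large $A\ge1$, and a failure probability $\delta$. For a large constant $C_0$ we assume:

- **(A1)** Samples: $n=\lceil p^\kappa\rceil$ and $p\ge C_0$.
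- **(A2)** Initialization: $\sigma_{\rm init}^2=\frac{2\rho}{|\phi''(0)|}\sqrt{\frac n{mp^3}}$, with $p^{-A}\le\rho\le A$.
- **(A3)** Width: $m\ge p^{C_0}$.
- **(A4)** Step size: $0<\alpha\le p^{-2}$.
- **(A5)** Separation, in model (M): $\mu=p^\vartheta$ for a fixed $0<\vartheta<\frac18\min(\kappa-1,2-\kappa)$.

## 3 Main Results

For $\rho>0$, let $\chi>0$ solve $4\rho I_2(\chi)=\chi$, and define
$$\Psi(\rho)=\rho^2\Big(\frac{I_1(2\chi)}\chi-1\Big).$$
The standard expansions of $I_1$ and $I_2$ give $\Psi(\rho)\to2$ as $\rho\to\infty$, and $\Psi(\rho)\sim\frac{\sqrt\pi}{16}\log^{3/2}(1/\rho)$ as $\rho\to0$.

**Theorem 3.1.** *There are $C_0,c>0$ such that in model (L), under (A1)–(A4), the following hold with probability at least $1-\delta$.*

1. *Gradient descent converges to a limit $\theta^{(\infty)}$ with $f(x_i;\theta^{(\infty)})=y_i$ for every $i$.*
2. *The excess risk of the limit is*
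$$\mathbb E_x\big(f(x;\theta^{(\infty)})-\langle u_*,x\rangle\big)^2=\big(1+O(p^{-c})\big)\Big(\frac pn+\Psi(\rho)\frac n{p^2}\Big).$$

The first term is the risk of ordinary least squares, and the second is the cost of interpolation. Both vanish, and for $\kappa<3/2$ the interpolating network matches least squares to leading order. The limiting value $2n/p^2$ is the familiar cost of minimum-norm interpolation with $p^2/2$ fixed features. Thus $\Psi$ describes the passage from the kernel regime to vanishing initialization.

**Theorem 3.2.** *For every $\ell_0>0$ there are $C_0,C,c>0$ such that in model (M), under (A1)–(A5), with probability at least $1-\delta$ there is an iteration $k\le C\alpha^{-1}\sqrt{mn/p}\,\log p$ at which the following hold.*

1. *The training loss is at most $\ell_0$, and at most $np^{-c}$ training points are misclassified.*
2. *The test error satisfies $\mathbb P\big(y\ne\operatorname{sgn}f(x;\theta^{(k)})\big)\le\eta+\exp(-p^c)$.*

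About $\eta n$ labels are corrupted, so the network memorizes almost all of them. The Bayes error is at least $\eta$, and the optimal classifier may be nonlinear. We do not prove that the training error reaches exactly zero in this model.

In both theorems the weights outgrow their initialization by as large a polynomial factor as one likes.

**Proposition 3.3.** *On the events of Theorems 3.1 and 3.2, the trained weights satisfy $\|W\|_F^2\ge(c/\rho)\|W^{(0)}\|_F^2$.*

## 4 Proofs of Theorems 3.1 and 3.2

The lemmas of this section are proved in Appendix A. We call a quantity *negligible* if it is at most $p^{-B}$, where $B$ can be made as large as we like by increasing $C_0$.

### 4.1 A Matrix Flow and Its Reference Solution

Write $\phi_1=\phi'(0)$ and $\phi_2=\phi''(0)$. Negating $\phi$ and the $a_j$ if necessary, we assume $\phi_2>0$. Put $h=\alpha\phi_2/\sqrt m$ and $\theta(t)=\theta^{(\lfloor t/h\rfloor)}$. Let $f(t)\in\mathbb R^n$ be the training outputs, and define
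$$\lambda_i(t)=-\partial_f\ell(y_i,f_i(t)),\qquad \bar\lambda=\langle\lambda,\mathbf 1\rangle_n,\qquad G(t)=\frac1n\sum_i\lambda_i(t)x_ix_i^\top .$$
With $\sigma^2=\rho/(\omega p)$, define $p\times p$ matrices by
$$\dot U_\pm=\pm GU_\pm,\qquad U_\pm(0)=\sigma I,\qquad M=\tfrac12(U_+U_+^\top-U_-U_-^\top).\tag{1}$$
Frobenius inner products of pairs such as $U=(U_+,U_-)$ are summed over both signs, and we write $R=\|U\|_F^2$. Differentiation gives, for symmetric $B$,
$$U_-^\top U_+=\sigma^2I,\qquad\dot R=4\langle G,M\rangle,\qquad\langle B,\dot M\rangle=\langle BU,GU\rangle.\tag{2}$$
In particular $U_+U_+^\top$ and $U_-U_-^\top$ have product $\sigma^4I$, so their sum is at least $2\sigma^2I$.

Let $T=\Lambda^8/\omega$, and let $T_*$ be the first time at which $R(t)+\int_0^t\|\lambda\|_n=p$. Up to this time, (1) describes the network.

**Lemma 4.1.** *Let $u=\phi_1\sum_ja_jw_j$ and $F_t(x)=b+\langle u,x\rangle+x^\top Mx$. With probability at least $1-\delta/2$, the following hold for $t\le T_*$, with a negligible $\varepsilon$.*

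*(a) $|f(x;\theta(t))-F_t(x)|\le\varepsilon(1+\|x\|^3)$ for all $x$, and $|b|+\|u\|\le p^3$.*

*(b) The piecewise linear interpolation $\bar L(t)$ of the training loss is nonincreasing and within $C/p$ of $\hat L(\theta(t))$. It satisfies $\frac d{dt}\bar L\le-(1-C/p)\|\dot U\|_F^2+\varepsilon\|\lambda\|_n^2$.*

*(c) $T_*>2T$. On $[0,2T]$ we have $R=\tilde O(1/\omega)$, $\int\|\dot U\|_F^2\le C$, and $\int\big(|\bar\lambda|+\|\frac1n\sum_i\lambda_ix_i\|\big)\le\varepsilon$.*

*(d) $\|W(t)\|_F^2/\|W(0)\|_F^2=R(t)/R(0)+O(\varepsilon)$.*

In both models we will have independent standard Gaussian vectors $z_i$ in a subspace of bounded codimension, with projector $\Pi$. We will also have a vector $\xi$, independent of them, with $\|\xi\|_\infty\le\Lambda$ and $\varsigma:=\|\xi\|_n\in[c,C]$. Define
$$G_v=\frac1n\sum_iv_i(z_iz_i^\top-\Pi),\qquad H=G_\xi,\qquad\hat H=H/(\varsigma\omega).$$
Let $\mathsf S$ have the semicircle law on $[-2,2]$.

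**Lemma 4.2.** *With probability $1-o(1)$, we have $\|G_v\|_F\le2\beta\|v\|_n$ for all $v$, and $\|\hat H\|_2\le2+\tilde O(\epsilon)$. Moreover, for all $i$ and all entire $\psi$ bounded by $1$ within distance $1/\Lambda$ of $[-2,2]$,*
$$\tfrac1p\operatorname{tr}\psi(\hat H)=\mathbb E\psi(\mathsf S)+\tilde O(\epsilon),\qquad \frac{z_i^\top\psi(\hat H)z_i-\operatorname{tr}\psi(\hat H)}{p\omega}=\frac{\xi_i}\varsigma\,\mathbb E[\mathsf S\psi(\mathsf S)]+\tilde O(\epsilon).$$

So a smooth function of $H$ moves the training outputs along $\xi$. This suggests that the residual stays of the form $\gamma\xi$. Given a function $\gamma=\gamma(r)\in[0,1]$, to be specified for each loss, define the *reference solution* by $\chi(0)=0$ and
$$\dot\chi=4\varsigma\omega\gamma(r),\qquad r=\frac{4\rho I_2(\chi)}{\varsigma\chi},\qquad P_\pm=\sigma e^{\pm\chi\hat H/4},\qquad M^\circ=\sigma^2\sinh(\chi\hat H/2).$$
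Then $(P,M^\circ)$ solves (1) with $\gamma H$ in place of $G$. Put $\tau=\sigma^2e^\chi$ and $\bar r=\rho e^\chi$, so that $\beta^2\tau=\omega\bar r$.

Recall that $\mathbb Ee^{a\mathsf S}=I_1(2a)/a$, that $\mathbb E[\mathsf Se^{a\mathsf S}]=2I_2(2a)/a$, and that $I_j(\chi)\sim e^\chi/\sqrt{2\pi\chi}$. With Lemma 4.2, these give the following as long as $r\le C$:
$$\chi\le C\Lambda,\quad\bar r\le C\Lambda^{3/2},\quad\dot r\le C\omega\min(1,\bar r),\quad\|P_\pm\|_2^2\le2\tau,\quad\omega\|P\|_F^2\asymp r+\rho,\quad\sqrt p\,\tau=\tilde O(1/\beta),\tag{3}$$
$$z_i^\top M^\circ z_i-\operatorname{tr}M^\circ=r\xi_i+\tilde O(\epsilon),\qquad z_i^\top\dot M^\circ z_i-\operatorname{tr}\dot M^\circ=\dot r\xi_i+\tilde O(\omega\epsilon).\tag{4}$$

### 4.2 Regression

Let $X$ be the centered design, with rows $\check x_i=x_i-\bar x$. Let $\mathsf Q$ project onto the orthogonal complement of $\mathbf 1$ and the columns of $X$, and let $\xi=\mathsf Qy$. Define
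$$(\mathcal AB)_i=\check x_i^\top B\check x_i-\operatorname{tr}B,\qquad\mathcal A^*v=\frac1n\sum_iv_i(\check x_i\check x_i^\top-I).$$
By Lemma 4.1(c), the affine part of the network is almost always at its optimum. We therefore first study the *projected flow*, which is (1) with
$$G=\mathcal A^*\lambda,\qquad\lambda=\xi-\mathsf Q\mathcal AM.\tag{5}$$
It satisfies $\frac d{dt}\frac12\|\lambda\|_n^2=-\|\dot U\|_F^2$. We condition on $\varsigma=\|\xi\|_n$, which is $1+O(\omega)$ with probability $1-o(1)$.

**Lemma 4.3.** *Let $Z\in\mathbb R^{n\times p}$ and $e\in\mathbf 1^\perp$ be independent standard Gaussians. There is a coupling under which, with probability $1-o(1)$, $\xi=\varsigma\sqrt n\,e/\|e\|$ and the columns of $X$ are the projections of those of $Z$ onto $\{\mathbf 1,\xi\}^\perp$. Taking the $z_i$ to be the rows of $Z$, we also have*
$$\|\mathcal A^*v-G_v\|_F=\tilde O(\omega)\|v\|_n\ \text{ for all }v,\qquad\|\mathcal A^*\xi-H\|_F=\tilde O(\omega^2).$$

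Consequently $\|\mathcal AB\|_n\le3\beta\|B\|_F$, and $\|\mathcal AM^\circ-r\xi\|_n=\tilde O(\epsilon)$.

We take $\gamma(r)=1-r$. Let $\chi_*$ be the value of $\chi$ at which $r=1$. Since $\frac d{d\chi}\log r\ge c$, we have $0\le\chi_*-\chi(t)\le1/p$ for $t\ge C\Lambda/\omega$.

The next lemma says that perturbations grow no faster than the weights, provided $G$ has no eigenvalues noticeably outside the semicircle.

**Lemma 4.4.** *Let $U$ be the projected flow, and let $\tilde U$ solve (1) with $\tilde G=\mathcal A^*(\xi-\mathsf Q\mathcal A\tilde M)-N$. Suppose that $\int_0^t(\|G\|_2-2\varsigma\omega\gamma)_+\le2$, and likewise for $\tilde G$. Then*
$$\|M(t)-\tilde M(t)\|_F\le C\tau(t)\int_0^t\|N\|_F.$$

To rule out such eigenvalues, we must bound $\|G_v\|_2$ for a vector $v$ that depends on the data. Rotation invariance lets us do this almost as if $v$ were independent of the data.

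**Lemma 4.5.** *Let $\Phi:\mathbb R^{n\times p}\to\mathbb R^n$ be $L$-Lipschitz in the Euclidean norms. Suppose that $\|\Phi\|_n\le L$, and that $\Phi(ZO)=\Phi(Z)$ for all orthogonal $O$. Then $\|Z^\top\Phi(Z)\|/n\le CL\omega$ with probability at least $1-e^{-p}$. If also $\|\Phi\|_\infty\le L'$, then with the same probability*
$$\|G_{\Phi(Z)}\|_2\le C(\Lambda L\omega+L'\omega^2).$$

For exact interpolation we also need the learned features to be rich enough to fit every residual.

**Lemma 4.6.** *Let $\Gamma=e^{\chi_*(\hat H-2I)/4}$. With probability $1-o(1)$, we have $\|G_v\Gamma\|_F\ge\beta\Lambda^{-3}\|v\|_n$ for all $v\perp\mathbf 1$.*

Lemmas 4.4 and 4.5 support each other. A spectral bound makes the flow Lipschitz in the data, and Lipschitz dependence returns a better spectral bound. An induction over time gives the following.

**Lemma 4.7.** *Let $g=\mathcal AM-r\xi$ along the projected flow. With probability $1-o(1)$:*

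*(a) for $t\le T$, $\|G-\gamma H\|_2\le\omega\sqrt\epsilon$ and $\|U_\pm-P_\pm\|_2=\tilde O(\sqrt{\epsilon\tau})$;*

*(b) at time $T$, $|\langle\mathbf 1,g\rangle_n|+\|X^\top g\|/n\le\omega\sqrt\epsilon$;*

*(c) for $t\ge T-1$, $\|\lambda\|_n\le e^{-c\Lambda^2}$.*

**Proof of Theorem 3.1.** Mark the network's quantities with a tilde. Centering the inputs changes $x_i^\top Mx_i$ by an affine function, and it does not change $\sum_iv_ix_ix_i^\top$ when $v=\mathsf Qv$. So Lemma 4.1(a,c) gives $\tilde G$ the form required in Lemma 4.4, with $\int_0^T\|N\|_F$ negligible.

As long as $\int_0^t\|\tilde G-G\|_2\le1$, Lemmas 4.4 and 4.7(a) show that $\tilde M-M$ is negligible, and hence so is this integral. Both are therefore negligible up to time $T$. By Lemmas 4.7(c) and 4.1(c), $\|\tilde\lambda\|_n$ is negligible at some time in $[T-1,T]$. Since the loss is monotone, it is negligible at $T$.

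Fact A.1 below, applied to an off-diagonal block of $x_ix_i^\top$, gives $\|\tilde G\|_F\ge c\beta\|\tilde\lambda\|_n$. By (2),
$$\|\tilde G\tilde U\|_F^2\ge2\sigma^2\|\tilde G\|_F^2\ge p^{-A-1}\|\tilde\lambda\|_n^2.$$
By Lemma 4.1(b), the loss decays exponentially on $[T,T_*]$. Hence $\int_T^{T_*}\|\tilde\lambda\|_n$ and the remaining movement of $\tilde U$ are negligible, and $T_*=\infty$. The gradient norms are summable, so the iterates converge to an interpolant.

Up to negligible errors, the limit is
$$F_{\rm aff}(x)+(x-\bar x)^\top M(x-\bar x)-\operatorname{tr}M,\qquad M=M(T),$$
where $F_{\rm aff}$ is affine with training values $y-r\xi-g$. Thus $F_{\rm aff}$ is the least squares fit of $y$ minus that of $g$. The first fit has excess risk $(1+O(p^{-c}))p/n$. The second has $L^2$ norm $O(\omega\sqrt\epsilon)$ by Lemma 4.7(b).

Replacing $x-\bar x$ by $x$ in the quadratic part costs $O(\tau\omega)$ in $L^2$. That part is then orthogonal to all affine functions and has squared norm $2\|M\|_F^2$. Lemma 4.7(a) gives $\|M-M^\circ\|_F=\tilde O(\sqrt\epsilon/\beta)$, and Lemma 4.2 gives
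$$2\|M^\circ\|_F^2=(1+O(p^{-c}))\,p\sigma^4\,\mathbb E[\cosh(\chi_*\mathsf S)-1]=(1+O(p^{-c}))\,\Psi(\rho)\frac n{p^2}.$$
Since $\Psi\ge c$ on $(0,A]$, the formula follows. ∎

### 4.3 Classification

Now $G$ can have eigenvalues far outside the semicircle, since this is how a nonlinear signal is learned. We use an argument that tolerates them.

Let $\Pi$ project onto the last $p-d$ coordinates, and put $z_i=\Pi x_i$ and $q(x)=q_0(x_{1:d}/\mu)$. Set $\xi_i=\eta y_i$ for clean samples and $\xi_i=(1-\eta)y_i$ for flipped ones. Then $\mathbb E[\xi_i\mid x_i]=0$.

**Lemma 4.8.** *With probability at least $1-\delta/4$, the following hold for all $v\in[-1,1]^n$, all matrices $B$, and all polynomials $F$ of degree at most two.*

- **E.1** $\|x_i\|\le2\sqrt p$, $\ |q(x_i)-\tilde y_i|=\tilde O(1/\mu)$, and $|\langle\xi,\tilde y\rangle_n|\le\omega$.
- **E.2** $\|\frac1n\sum_iv_ix_ix_i^\top\|_2=\tilde O(\mu^2\|v\|_n+\omega^2)$.
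- **E.3** $|\langle G_v,B\rangle|\le C\|v\|_n\big(\sqrt{\|B\|_2\|B\|_*}+\omega\|B\|_*\big)+C\big(\|B\|_2+\omega^2\|B\|_*\big)$.
- **E.4** $\|F\|_{L^2}\le\frac Cn\sum_i(-y_iF(x_i))_++C\omega\|B_F\|_*$.
- **E.5** $|\frac1n\sum_i\xi_iF(x_i)-\langle H,B_F\rangle|\le C\omega\|F\|_{L^2}$.

For $r\ge0$, define smooth functions $\gamma(r)\in(0,1]$ and $s(r)$ by
$$s+\eta r=\log\Big(\frac1{\gamma\eta}-1\Big),\qquad-s+(1-\eta)r=\log\Big(\frac1{\gamma(1-\eta)}-1\Big).$$
Adding the two equations determines $\gamma$. The reference outputs $f^\circ=s\tilde y+r\xi$ have these two quantities as their margins, so their residual vector is exactly $\gamma\xi$.

As $r\to\infty$, both margins are $r/2+O(1)$, and $s=(1-2\eta)r/2+O(1)$. Fix $r_1\ge1$ so large that $s(r_1)\ge1$ and both margins exceed $\max\{1,\log(2/\ell_0)\}$. The reference reaches $r_1$ at a time $t_1\in[c/\omega,C\Lambda/\omega]$, and $\dot\chi\asymp\omega$ until then.

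We call a quantity *small* if it is at most $p^{-c_*}$, where $c_*>0$ is a constant that we may decrease finitely many times. We write $\mathrm{err}$ for any nonnegative function with a small integral over $[0,t_1]$.

The signal is learned before memorization begins, and it stays learned.

**Lemma 4.9.** *There is $\iota>0$ such that, with $t_0=p^{-\iota}/\omega$, the average $\frac1t\int_0^t|\langle\lambda,\tilde y\rangle_n|$ is small for every $t\in[t_0,t_1]$.*

Write $L(f)=\frac1n\sum_i\ell(y_i,f_i)$, $\Delta=U-P$ and $E=G-\gamma H$. We measure the distance to the reference by
$$\mathcal B=L(f)-L(f^\circ)+\gamma\langle\xi,f-f^\circ\rangle_n,\qquad\mathcal D=\omega\|\Delta\|_F^2.$$
The first is a Bregman divergence, and smoothness of the loss gives $\|\lambda-\gamma\xi\|_n^2\le2\mathcal B$.

**Lemma 4.10.** *(a) $\mathcal B(t_0)+\mathcal D(t_0)$ is small.*

*(b) There is a Lipschitz function $\mathcal B^\sharp$ on $[0,t_1]$, with $|\mathcal B^\sharp-\mathcal B|$ small, such that*
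$$\dot{\mathcal B}^\sharp\le-\tfrac12\|EU\|_F^2+C\omega\mathcal D+C\omega\sqrt{\bar r}\,(\mathcal B+\mathcal D)+\mathrm{err},\qquad\dot{\mathcal D}\le\tfrac12\|EU\|_F^2+C\omega\mathcal D.$$

*(c) If $\mathcal B,\mathcal D\le1$, then $\frac1n\sum_i|f_i-f_i^\circ|\le C\sqrt{\mathcal B}$ and $\|F_t-sq\|_{L^2}^2\le C(\mathcal B+\mathcal D)+p^{-c_*}$.*

On its own, this lemma lets errors grow by a factor $\rho^{-C}$, which is too much. To do better we count the directions in which $U$ has left the reference, while nearly ignoring how far it has moved in them. Let
$$Y_\pm=\Delta_\pm/\sqrt{\omega\bar r},\qquad\mathcal J=\omega^2\sum_\pm\log\det(I+Y_\pm Y_\pm^\top).$$

**Lemma 4.11.** *(a) While $\mathcal J\le1$, we have $\dot{\mathcal J}\le C\omega\|\lambda-\gamma\xi\|_n\sqrt{\mathcal J}+\mathrm{err}$.*

*(b) Let $c_0>0$. If $\mathcal B,\mathcal D\le1$ and $\bar r\le p^{-c_0}$, then $\mathcal D\le C\Lambda^{-1/4}\mathcal B+2c_0^{-1}\Lambda^{-3/4}\mathcal J+p^{-c_*}$.*

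**Proof of Theorem 3.2.** Since $\mathcal J(0)=0$ and $\|\lambda-\gamma\xi\|_\infty\le1$, Lemma 4.11(a) shows that $\mathcal J(t_0)$ is small. We now fix $c_*$, and choose $c_0$ below.

First consider the times $t\ge t_0$ at which $\bar r\le p^{-c_0}$, if there are any. Put $\mathcal E=\mathcal B^\sharp+\Lambda^{-1/2}\mathcal J+2p^{-c_*}$. While $\mathcal B,\mathcal D,\mathcal J\le1$, Lemmas 4.10 and 4.11 give
$$\dot{\mathcal E}\le\frac C{c_0}\,\omega\Lambda^{-1/4}\mathcal E+C\omega p^{-c_*}+2\,\mathrm{err}.$$
This phase lasts at most $C\Lambda/\omega$, so errors grow by at most $\exp(C\Lambda^{3/4}/c_0)=p^{o(1)}$. With Lemma 4.11(b) we get $\mathcal B+\mathcal D+\mathcal J\le p^{-c_*+o(1)}$. In particular the three provisional bounds persist throughout the phase.

In the remaining phase, $\bar r$ grows exponentially from at least $p^{-c_0}$ to at most $C\Lambda^{3/2}$. Hence $\int\omega(1+\sqrt{\bar r})\,dt\le C(c_0\Lambda+\Lambda^{3/4})$. Adding the inequalities of Lemma 4.10(b) shows that errors grow by at most $p^{Cc_0+o(1)}$, with $C$ independent of $c_0$. Taking $c_0$ small gives $\mathcal B(t_1)+\mathcal D(t_1)\le p^{-c_*/2}$.

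Let $k=\lfloor t_1/h\rfloor$. The first claim of the theorem follows from the first bound in Lemma 4.10(c) and the choice of $r_1$. By the second bound, on each cluster $F_{t_1}-s(r_1)\tilde y$ is a quadratic polynomial of a Gaussian vector with $L^2$ norm at most $p^{-c}$. Its absolute value therefore exceeds $1/2$ with probability at most $\exp(-p^{c'})$, for some $c'>0$. Since $s(r_1)\ge1$, Lemma 4.1(a) gives the test error bound. ∎

## 5 Discussion

Benign overfitting under gradient descent needs neither nearly orthogonal samples nor a large initialization. When $p\ll n\ll p^2$, the features that a network grows from the noise are numerous enough to be harmless.

The results have several limits. The width is a large polynomial in $p$, the inputs are Gaussian, and, unlike [FCB22], we train an output bias and assume independent label flips. Exact interpolation and the exact risk are proved only for regression. The restriction to $n\ll p^2$ is inherent in the mechanism, because the network stays close to a quadratic polynomial.

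The formula of Theorem 3.1 would reach constant order when $\log(1/\rho)\asymp(p^2/n)^{2/3}$. We conjecture that overfitting stops being benign at this exponentially small scale. Our proof does not reach it.

## A Omitted Proofs from Section 4

We use standard Gaussian concentration, Hanson–Wright, covering and singular value bounds [Ver18], together with three further results.

**Fact A.1** (from [ALPT11, Theorem 3.2]). Let $Y_1,\dots,Y_n\in\mathbb R^N$ be independent and centered, with uniformly sub-exponential one-dimensional marginals. Suppose that $n\to\infty$, $n/N\to0$, and $\max_i|\|Y_i\|^2/N-1|\to0$ in probability. Then all singular values of $(Y_1,\dots,Y_n)/\sqrt N$ tend to $1$ in probability.

**Fact A.2** [Gor88]. Let $Z\in\mathbb R^{n\times p}$, $g\in\mathbb R^n$ and $g'\in\mathbb R^p$ be independent standard Gaussians, and let $\mathcal K\subset\mathbb R^n$ be compact. Then
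$$\mathbb P(Zv\in\mathcal K\text{ for some unit }v)\le2\,\mathbb P(\operatorname{dist}(g,\mathcal K)\le\|g'\|).$$
This is Gordon's comparison applied to $\min_{v,\,a\in\mathcal K}\max_{\|w\|=1}\langle w,Zv-a\rangle$.

**Fact A.3** [Tro12]. Let $S$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $b$, with $\mathbb ES\succeq aI$. Then $S\succeq\frac a2I$ with probability at least $1-ne^{-a/(8b)}$.

### A.1 Proof of Lemma 4.1

Write $\mathsf{poly}$ for a factor at most $p^C$. Let $J_\pm=\{j:\pm a_j>0\}$, and let $\bar w_\pm$ be the mean weight in $J_\pm$. Note that $\sigma^2=\phi_2\sqrt m\,\sigma_{\rm init}^2/2$. With probability $1-o(1)$, we have $\|x_i\|\le2\sqrt p$, $\|y\|_n\le C$ and $\big||J_\pm|-m/2\big|\le p\sqrt m$, and at initialization
$$\|w_j\|\le\sigma_{\rm init}\,p\log m,\qquad\|\bar w_\pm\|\le\frac{\sigma_{\rm init}\,p}{\sqrt m},\qquad\Big\|\frac2m\sum_{j\in J_\pm}w_jw_j^\top-\sigma_{\rm init}^2I\Big\|_F\le\frac{\sigma_{\rm init}^2p^2}{\sqrt m}.\tag{6}$$
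We show by induction, over the steps with $kh\le T_*$, that
$$\hat L\le C,\qquad\max_j\|w_j\|\le m^{-1/5},\qquad|b|+\|u\|\le p^3.\tag{7}$$
At $k=0$ this follows from (6) and Taylor expansion.

Suppose (7) holds up to step $k$. The next step moves each $w_j$ by at most $\mathsf{poly}\,m^{-1/2}$, and it moves $b$, $u$ and each $f_i$ by at most $1$. Along this step $\|\nabla f_i\|^2\le Cp$ and $\|\nabla^2f_i\|_2\le Cp/\sqrt m$, so $\hat L$ is $Cp$-smooth. Therefore
$$(1-C/p)\,\alpha\|\nabla\hat L(\theta^{(k)})\|^2\le\hat L(\theta^{(k)})-\hat L(\theta^{(k+1)})\le C/p.\tag{8}$$

Our assumptions give $|\phi'(t)-\phi_1-\phi_2t|\le Ct^2$ for all $t$. With $v=\frac1n\sum_i\lambda_ix_i$, the update for $j\in J_\pm$ is thus
$$w_j\leftarrow w_j\pm h\big(\tfrac{\phi_1}{\phi_2}v+Gw_j+e_j\big),\qquad\|e_j\|\le\mathsf{poly}\,m^{-2/5}\|\lambda\|_n.$$
The bound on $u$ gives $\|\bar w_+-\bar w_-\|\le\mathsf{poly}\,m^{-1/2}$. In the update of $\bar w_++\bar w_-$, the term $v$ cancels and $G$ acts on $\bar w_+-\bar w_-$. Summing over steps and using $\int\|\lambda\|_n\le p$ gives $\|\bar w_\pm\|\le\mathsf{poly}\,m^{-2/5}$.

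In each step, $w_j-\bar w_\pm$ is multiplied by $e^{\pm hG}$, up to an error $h\,\mathsf{poly}\,m^{-2/5}\|\lambda\|_n$. By (2), the propagators $U_\pm(t)U_\pm(t')^{-1}$ have norm at most $p/\sigma^2$. Hence, through step $k+1$,
$$w_j(t)=\sigma^{-1}U_\pm(t)w_j(0)+O(\mathsf{poly}\,m^{-2/5}).\tag{9}$$
This restores the bound on $\|w_j\|$. Inserting (9) and (6) into the Taylor expansion of $\phi$ gives the approximation in (a), with $\varepsilon=\mathsf{poly}\,m^{-1/10}$. The same two displays give (d).

Next, $|b|+\|u\|\le Cp^2$. In (L) this holds because the training values of the affine part have $\|\cdot\|_n$-norm $O(p^2)$ and the design is well conditioned. In (M) it follows from E.4, which is proved independently below. This closes the induction.

For (b), note that
$$\|\nabla\hat L\|^2=\bar\lambda^2+\frac1m\sum_j\|\phi_1v+\phi_2Gw_j+\phi_2e_j\|^2.\tag{10}$$
Subtracting the mean within each $J_\pm$ only decreases the sum. By (9) and (6), it is at least $\frac{\phi_2}{\sqrt m}(\|GU\|_F^2-\varepsilon\|\lambda\|_n^2)$. Now (8) gives (b).

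On $[0,T_*\wedge2T]$, part (b) yields $\int\|\dot U\|_F^2\le C$. Thus $\|U(t)-U(0)\|_F^2\le Ct$ and $R=\tilde O(1/\omega)$, so $T_*>2T$. Finally, (8) gives $\int\|\nabla\hat L\|^2dt\le C/\sqrt m$, and (10) gives $|\bar\lambda|+\|v\|\le C\|\nabla\hat L\|+\mathsf{poly}\,m^{-1/5}$. This proves (c). ∎

### A.2 Proof of Lemma 4.2

The Frobenius bound is Fact A.1 applied to $z_iz_i^\top-\Pi$.

For the spectral norm, let $g\sim\mathsf N(0,I_n)$. With probability $1-o(1)$, every $a$ with $\|a-g\|\le\sqrt p+\Lambda$ satisfies
$$\Big|\frac1n\sum_i\xi_i(a_i^2-1)\Big|\le\frac\Lambda{\sqrt n}+\frac2n\|\xi g\|(\sqrt p+\Lambda)+2\Lambda\omega^2\le2\varsigma\omega(1+C\Lambda\epsilon).$$
Apply Fact A.2 to the set of $a$ with $\|a\|\le2\sqrt n$ for which the left side is at least $2\varsigma\omega(1+\Lambda^2\epsilon)$.

The rest is a resolvent proof of the semicircle law of [BY88], with weights. Consider complex $\zeta$ with $|\zeta|\le10$, at distance at least $1/\Lambda$ from $[-2,2]$. Let $\mathcal G=(\hat H-\zeta)^{-1}$ and $\mathsf m=\frac1p\operatorname{tr}\mathcal G$.

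Write $\hat H=\hat H_i+t_iz_iz_i^\top/p$, where $t_i=\omega\xi_i/\varsigma$ and $\hat H_i$ is independent of $z_i$. The resolvent $\mathcal G_i$ of $\hat H_i$ has norm $O(\Lambda)$ and differs from $\mathcal G$ by a matrix of rank one. Hanson–Wright and a polynomial net in $\zeta$ give, uniformly,
$$q_i:=z_i^\top\mathcal G_iz_i/p=\mathsf m+\tilde O(p^{-1/2}).$$
Since $p^{-1/2}+\omega^2=\omega\epsilon$, the Sherman–Morrison formula gives
$$\tfrac1pz_i^\top\mathcal Gz_i=\frac{q_i}{1+t_iq_i}=\mathsf m-t_i\mathsf m^2+\tilde O(\omega\epsilon).\tag{11}$$
Subtract $\mathsf m$, multiply by $\xi_i/(n\varsigma\omega)$, and sum over $i$. This yields $1+\zeta\mathsf m+\mathsf m^2=\tilde O(\epsilon)$.

The roots of the exact equation are at least $1/\Lambda$ apart. Continuity from $\zeta=10$ therefore gives $\mathsf m=\mathbb E(\mathsf S-\zeta)^{-1}+\tilde O(\epsilon)$, and so $-\mathsf m^2=\mathbb E[\mathsf S/(\mathsf S-\zeta)]+\tilde O(\epsilon)$. Both claims follow from these estimates, (11), and Cauchy's integral formula. ∎

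### A.3 Proofs of Lemmas 4.3, 4.4 and 4.5

*Lemma 4.3.* In both descriptions, the law of $(X,\xi)$ is invariant under orthogonal maps fixing $\mathbf 1$. In both, $X^\top\xi=0$ and $\|\xi\|$ is independent of $X^\top X$. So the two laws differ only through $X^\top X$, which is Wishart with $n-1$ or $n-2$ degrees of freedom.

The likelihood ratio is proportional to $\det(X^\top X)^{1/2}$. This is a product of $p$ independent chi variables, each with at least $n/2$ degrees of freedom. The ratio therefore has second moment $1+O(p/n)$, and the total variation distance tends to zero.

Under the coupling, $\check x_i=z_i-\bar z-\xi_iw$ with $w=Z^\top\xi/(n\varsigma^2)$. With probability $1-o(1)$, we have $\|Z\|_2\le2\sqrt n$ and $\|Z^\top\xi^j\|\le Cn\omega$ for $j=0,1,2$. Expanding $\check x_i\check x_i^\top$ gives
$$\|\mathcal A^*v-G_v\|_F\le\frac{C\omega}n\big(\|Z^\top v\|+\|Z^\top(\xi v)\|\big)+\tilde O(\omega^2)\|v\|_n,$$
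which implies both estimates. ∎

*Lemma 4.4.* The hypothesis gives $\exp\int_{t'}^t\|G\|_2\le C\sqrt{\tau(t)/\tau(t')}$, and likewise for $\tilde G$. Hence $U_\pm$ and $\tilde U_\pm$ have spectral norm at most $C\sqrt\tau$. With $V=U-\tilde U$, we get $\|M-\tilde M\|_F\le C\sqrt\tau\|V\|_F$ and
$$\tfrac12\tfrac d{dt}\|V\|_F^2=\tfrac12\sum_\pm\pm\langle G+\tilde G,V_\pm V_\pm^\top\rangle+\langle G-\tilde G,M-\tilde M\rangle.$$
The last term equals $-\|\mathsf Q\mathcal A(M-\tilde M)\|_n^2+\langle N,M-\tilde M\rangle$. Grönwall's inequality gives $\|V(t)\|_F\le C\sqrt{\tau(t)}\int_0^t\|N\|_F$. ∎

*Lemma 4.5.* Fix a unit vector $v$. Let $g=Zv$, $\Phi_v=\mathbb E[\Phi\mid g]$ and $\bar\Phi=\mathbb E\Phi$. Each bound below holds with probability at least $1-e^{-10p}$.

As $v$ runs over an orthonormal basis, the variables $\Phi_v-\bar\Phi$ are projections of $\Phi-\bar\Phi$ onto mutually orthogonal subspaces of $L^2$. By rotation invariance they have equal norms. Hence
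$$\mathbb E\|\Phi_v-\bar\Phi\|^2\le L^2n/p\le L^2p.$$
Since $\Phi_v$ is $L$-Lipschitz in $g$, we get $\|\Phi_v-\bar\Phi\|\le CL\sqrt p$. For a vector $a=a(g)$, Gaussian concentration given $g$ yields $|\langle\Phi-\Phi_v,a\rangle|\le CL\sqrt p\|a\|$. Together,
$$|\langle\Phi-\bar\Phi,a\rangle|\le CL\sqrt p\,\|a\|.\tag{12}$$
Taking $a=g$, and bounding the Gaussian variable $\langle\bar\Phi,g\rangle$, gives $|\langle\Phi,g\rangle|\le CL\sqrt{np}$.

For the second claim, write $g^2-\mathbf 1=a+a'$, where $a_i'=g_i^2\,1\{g_i^2>8\log n\}$. Then $\|a\|\le C\Lambda\sqrt n$. Since $\mathbb Ee^{a_i'/4}\le1+C/n$, we also have $\sum_ia_i'\le Cp$. Bernstein's inequality gives $|\langle\bar\Phi,g^2-\mathbf 1\rangle|\le C(L\sqrt{np}+L'p)$. With (12),
$$n|v^\top G_\Phi v|=|\langle\Phi,g^2-\mathbf 1\rangle|\le C(\Lambda L\sqrt{np}+L'p).$$
A union bound over a $\frac14$-net of the sphere proves both claims. ∎

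### A.4 Proof of Lemma 4.6

Lemma 4.2 gives $\|\Gamma\|_2\le2$, $\|\Gamma z_i\|^2\ge cp\Lambda^{-3/2}$ and $\|H\Gamma\|_F^2\ge c\beta^2\Lambda^{-3/2}$. It also gives $\langle G_v\Gamma,H\Gamma\rangle=\tilde O(\beta^2\epsilon)\|v\|_n$ for $v\perp\xi$. It therefore suffices to prove
$$\|G_v\Gamma\|_F\ge c\beta\Lambda^{-11/4}\|v\|_n\qquad\text{for }v\perp\mathbf 1,\xi.$$

Split the columns as $Z=(Z_1,Z_2)$, where $Z_2$ has $k=\lceil p\Lambda^{-4}\rceil$ columns. The $(2,2)$ block of $\hat H$ has norm at most $C\Lambda^{-2}$. Define $\Gamma'$ like $\Gamma$, with this block replaced by zero. By Duhamel's formula, $\|\Gamma-\Gamma'\|_2\le C/\Lambda$.

Let $\mathsf E$ project onto the column span of $\operatorname{diag}(\xi)Z_1$. Then $\Gamma'$ is a function of $(Z_1,\mathsf EZ_2)$. Take an independent copy $Z''$ of $Z_2$, and put $Z'=(I-\mathsf E)Z_2+\mathsf EZ''$. This matrix is standard Gaussian and independent of $(Z_1,\Gamma')$.

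The singular values of $\operatorname{diag}(\xi)Z_1$ are at least $c\sqrt n$, and $\xi v\perp\mathbf 1$. Hence
$$\|\mathsf E\operatorname{diag}(v)Z_1\|_F\le C\sqrt n\,\|G_{\xi v}\|_F\le C\sqrt n\,\beta\Lambda\|v\|_n.$$
Also $\|Z_2-Z'\|_2\le C\sqrt p$. So the $(2,1)$ block of $G_v$ is within $C\omega\beta\Lambda\|v\|_n$ of $\frac1nZ'^\top\operatorname{diag}(v)Z_1$ in Frobenius norm.

By Fact A.1, the $(2,1)$ and $(2,2)$ blocks of $G_v$ have Frobenius norms at most $C\beta\Lambda^{-2}\|v\|_n$ and $C\beta\Lambda^{-4}\|v\|_n$. Put $Y=(Z_1,0)\Gamma'$. Keeping only the last $k$ rows of $G_v\Gamma$, we obtain
$$\|G_v\Gamma\|_F\ge\tfrac1n\|Z'^\top\operatorname{diag}(v)Y\|_F-C\beta\Lambda^{-3}\|v\|_n.\tag{13}$$

The rows of $Y$ are within $C\sqrt p/\Lambda$ of the vectors $\Gamma z_i$, so their squared norms are at least $cp\Lambda^{-3/2}$. Also $\|Y\|_2\le C\sqrt n$. If $g_1,\dots,g_k$ are the columns of $Z'$, then
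$$\|Z'^\top\operatorname{diag}(v)Y\|_F^2\ge v^\top\Big(\sum_l1\{\|g_l\|_\infty\le\Lambda\}\operatorname{diag}(g_l)YY^\top\operatorname{diag}(g_l)\Big)v.$$
Given $Y$, the summands are independent and have norm at most $Cn\Lambda^2$. Their means are diagonal and at least $cp\Lambda^{-3/2}I$. Since $\kappa<2$, Fact A.3 bounds the sum below by $ckp\Lambda^{-3/2}I$. The first term of (13) is thus at least $c\beta\Lambda^{-11/4}\|v\|_n$, which dominates the second. ∎

### A.5 Proof of Lemma 4.7

We regard the flow as a function of $(Z,e)$. The functions $r$, $\gamma$ and $\tau$ are deterministic. Let $\Omega$ be the event that the estimates of Lemmas 4.2, 4.3 and 4.6 hold, together with the following:

- $\|e\|\ge\sqrt n/2$ and $\|\xi\|_\infty\le\Lambda$;
- the rows of $Z$ and $X$ have norm at most $2\sqrt p$;
- the singular values of $Z$ and $X$ lie in $[\sqrt n/2,2\sqrt n]$.

Then $\mathbb P(\Omega)=1-o(1)$. Let $\Omega_t\subset\Omega$ be the event that, throughout $[0,t]$,
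$$\|G-\gamma H\|_2\le\omega\sqrt\epsilon,\qquad\|\lambda\|_\infty\le\epsilon^{-1/8}.\tag{14}$$
The event $\Omega_t$ and the vectors $\lambda$ and $g$ are invariant under $Z\mapsto ZO$. We have $\Omega_0=\Omega$. For $t\le T$, the hypothesis of Lemma 4.4 holds on $\Omega_t$. Since $\beta^2\tau T=\tilde O(1)$, that lemma gives
$$\sup_{[0,t]}\|N\|_F\le\beta a\quad\Longrightarrow\quad\|\mathcal A(M-\tilde M)\|_n=\tilde O(a).\tag{15}$$

**Step 1: comparison with the reference.** For $\tilde U=P$ we have
$$N=\gamma(\mathcal A^*\xi-H)-\mathcal A^*\mathsf Q(\mathcal AM^\circ-r\xi).$$
Hence $\|N\|_F=\tilde O(\beta\epsilon)$, and $\|g\|_n=\tilde O(\epsilon)$ on $\Omega_t$.

**Step 2: Lipschitz dependence on the data.** Take two points of $\Omega_t$, mark the second with a tilde, and put $d_X=\|X-\tilde X\|_F/\sqrt n$. Directly from the definitions,
$$\|(\mathcal A-\tilde{\mathcal A})\tilde M\|_n\le C\tau\sqrt p\,d_X,\qquad\|(\mathcal A^*-\tilde{\mathcal A}^*)\tilde\lambda\|_F\le C\|\tilde\lambda\|_\infty d_X,\qquad\|\mathsf Q-\tilde{\mathsf Q}\|_2\le Cd_X.$$
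Since $\tilde\lambda=\gamma\tilde\xi-\tilde{\mathsf Q}\tilde g$, the forcing term is
$$N=(\mathcal A^*-\tilde{\mathcal A}^*)\tilde\lambda+\mathcal A^*\Big[\gamma(\xi-\tilde\xi)-\mathsf Q\big((\mathcal A-\tilde{\mathcal A})\tilde M-r(\xi-\tilde\xi)\big)-(\mathsf Q-\tilde{\mathsf Q})\tilde g\Big].$$
By Step 1 and (14), the hypothesis of (15) holds with $a=\tilde O(\epsilon^{7/8}d_X+\|\xi-\tilde\xi\|_n)$. Moreover, $\|\xi-\tilde\xi\|\le C\|e-\tilde e\|$ and $\|X-\tilde X\|_F\le\|Z-\tilde Z\|_F+C\|e-\tilde e\|$. Hence
$$\|g-\tilde g\|+\|\lambda-\tilde\lambda\|=\tilde O\big(\epsilon^{7/8}\|Z-\tilde Z\|_F+\|e-\tilde e\|\big).\tag{16}$$

**Step 3: improving (14).** Suppose $\mathbb P(\Omega_t)\ge1/2$. The coordinates of $\lambda(t)$ are exchangeable and $\|\lambda\|_n\le\varsigma$. So $\Omega_t\cap\{|\lambda_i(t)|\le4\}$ has probability at least $1/4$. By Gaussian isoperimetry, $(Z,e)$ is within distance $\Lambda$ of this set with probability $1-e^{-c\Lambda^2}$. By (16), $\|\lambda(t)\|_\infty=\tilde O(1)$ on $\Omega_t$, outside an event of probability $ne^{-c\Lambda^2}$.

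Next fix $e$, and consider $\Phi(Z)=\lambda(t)-\gamma\xi=-\mathsf Qg$ on the corresponding section of $\Omega_t$. It is $L$-Lipschitz with $L=\tilde O(\epsilon^{7/8})$. Its values lie in the convex set $\{\|v\|_n\le L,\ \|v\|_\infty\le2\epsilon^{-1/8}\}$. Extend $\Phi$ to all $Z$ by Kirszbraun's theorem, project its values onto that set, and average over rotations. None of these operations changes $\Phi$ on the section or increases $L$.

Lemmas 4.5 and 4.3 now give, on $\Omega_t$ and outside an event of probability $e^{-p}$,
$$\|G(t)-\gamma H\|_2\le\|\mathcal A^*\xi-H\|_2+\|\mathcal A^*\Phi\|_2=\tilde O(\omega\epsilon^{7/8}).$$

Thus both bounds in (14) hold at time $t$ with a factor of two to spare. On $\Omega$ we have $\|\lambda\|_n\le\varsigma$ and $R\le p$ up to time $T$, so $\lambda$, $G$ and $\gamma$ are $p^C$-Lipschitz in time. We can therefore advance $t$ by an inverse polynomial, at a cost of $e^{-c\Lambda^2}$ in probability. After polynomially many steps we obtain $\mathbb P(\Omega_T)=1-o(1)$. Duhamel's formula then gives $\|U_\pm-P_\pm\|_2\le C\sqrt\tau\,T\omega\sqrt\epsilon$, which proves (a).

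**Step 4: the affine part.** Apply the first claim of Lemma 4.5 to an extension of $g(T)$, constructed in the same way. This gives $\|Z^\top g\|/n=\tilde O(\omega\epsilon^{7/8})$. Replacing $Z$ by $X$ costs $\tilde O(\omega\epsilon)$.

The map $e\mapsto-e$ exchanges $U_+$ and $U_-$ and negates $g$. So $\langle\mathbf 1,g(T)\rangle_n$ has a symmetric law. Isoperimetry and (16) show that it is $\tilde O(n^{-1/2})$ with probability $1-o(1)$. This proves (b).

**Step 5: convergence.** For $t\in[T/2,T]$, part (a) gives $\|U_+/\sqrt\tau-\Gamma\|_2=\tilde O(\sqrt\epsilon)$. By Lemmas 4.6 and 4.3,
$$\|\dot U\|_F^2\ge c\tau\beta^2\Lambda^{-6}\|\lambda\|_n^2\ge c\omega\Lambda^{-6}\|\lambda\|_n^2.$$
Since $\omega T=\Lambda^8$, this proves (c). ∎

### A.6 Proof of Lemma 4.8

E.1 follows from Gaussian tails and Chebyshev's inequality.

*E.2.* By a union bound, every set of $p$ of the vectors $z_i$ forms a matrix of squared spectral norm at most $Cp\Lambda$. So for every unit $w$, the $p$ largest values of $\langle z_i,w\rangle^2$ sum to at most $Cp\Lambda$, and each remaining value is at most $C\Lambda$. The first $d$ coordinates of each $x_i$ have norm $O(\mu)$. These bounds give E.2.

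*E.3.* Suppose that $\|v\|_n\le a$, $\|B\|_2\le1$ and $\operatorname{rank}B\le k$. For any fixed $C'$, Hanson–Wright gives
$$|\langle G_v,B\rangle|\le C\big(a(\sqrt k+\omega k)+1+\omega^2k\big)$$
with probability at least $1-e^{-C'(n+kp)}$.

The admissible $v$ form a symmetric convex body, which has a $\frac18$-net of size $e^{Cn}$ in its own norm. The admissible $B$ have a $\frac1{16}$-net of size $e^{Ckp}$ in spectral norm, and a difference of two of them splits into two matrices of rank at most $k$. The usual net argument makes the bound uniform over $v$, $B$, $k$ and dyadic $a\in[\omega,2]$. Since $\omega\sqrt k\le1+\omega^2k$, we may then replace $a$ by $\|v\|_n$.

For general $B$, write $B=\int_0^{\|B\|_2}B_t\,dt$, where $B_t$ is a partial isometry of rank $k(t)$. Use $\int k=\|B\|_*$ and $\int\sqrt k\le\sqrt{\|B\|_2\|B\|_*}$.

*E.4.* On cluster $l$, write $x=\mu\nu_l+\zeta$ and $F=c_l+\langle v_l,\zeta\rangle+\langle B_F,\zeta\zeta^\top-I\rangle$. Then
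$$\|F\|_{L^2}^2\asymp\sum_l(c_l^2+\|v_l\|^2)+\|B_F\|_F^2.$$
For independent random signs, $\mathbb E\|\frac1n\sum_i\pm(\zeta_i\zeta_i^\top-I)\|_2\le C\omega$. So the class $\{\|F\|_{L^2}+\|B_F\|_*\le1\}$ has Rademacher complexity at most $C\omega$. Symmetrization, contraction, Markov's inequality and homogeneity give, for all $F$,
$$\mathbb E(-yF)_+\le\frac1n\sum_i(-y_iF(x_i))_++C\omega(\|F\|_{L^2}+\|B_F\|_*).$$
Given $x$, each label has probability at least $\eta$. The left side is therefore at least $\eta\mathbb E|F|\ge c\|F\|_{L^2}$, by equivalence of moments for Gaussian polynomials. Rearranging gives E.4.

*E.5.* The polynomial $F_0=F-\langle B_F,zz^\top-\Pi\rangle$ satisfies $\|F_0\|_{L^2}\le C\|F\|_{L^2}$. It lies in the space of quadratic polynomials whose matrix $B$ has $\Pi B\Pi=0$, which has dimension $O(p)$. For each element $\varphi$ of an orthonormal basis of this space, $\mathbb E(\frac1n\sum_i\xi_i\varphi(x_i))^2\le1/n$. Sum over the basis and apply Markov's inequality. ∎

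### A.7 Proof of Lemma 4.9

Put $a^2=\omega p^{2\iota}$. By Lemma 4.1(c) and the Hardy–Littlewood maximal inequality, the following hold for all $t\le t_1$ outside a set of measure $Cp^{-2\iota}/\omega$:

- $\|\dot U(t)\|_F\le a$;
- $\|U(t+w)-U(t)\|_F\le aw$ for all $0\le w\le T$;
- $|\bar\lambda(t)|+\|\frac1n\sum_i\lambda_i(t)x_i\|$ is negligible.

We claim that $\Theta:=\|G(t)\|_2\le p^{-\iota}$ at such a time. Suppose not, and let $w=4(A+2)\Lambda/\Theta$.

For $t'\in[t,t+w]$, put $V=U(t')-U(t)$. The loss is convex and $1$-smooth in the outputs, and it does not increase in time. So, up to negligible terms,
$$\tfrac12\|\lambda(t')-\lambda(t)\|_n^2\le\langle\lambda(t),f(t')-f(t)\rangle_n=\langle\dot U(t),V\rangle+\tfrac12\sum_\pm\pm\langle G(t),V_\pm V_\pm^\top\rangle.$$
The right side is at most $a^2w(1+\Theta w)=\tilde O(\omega p^{3\iota})$. By E.2 and (A5), if $\iota$ is small enough, then $\|G(t')-G(t)\|_2\le\Theta/\Lambda$.

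Choose a sign and a unit vector $v_0$ with $\pm G(t)v_0=\Theta v_0$. Define
$$v(t')=U_\pm(t')U_\pm(t)^{-1}v_0,\qquad\hat v=v/\|v\|,\qquad\varphi=\pm\hat v^\top G(t)\hat v,\qquad w'=(\pm G(t)-\varphi)\hat v.$$
Then
$$\dot\varphi\ge2\|w'\|^2-2\|w'\|\Theta/\Lambda\ge-\Theta^2/(2\Lambda^2).$$
Hence $\frac d{dt'}\log\|v\|\ge\varphi-\Theta/\Lambda\ge\Theta/2$ throughout the window, so $\|v(t+w)\|\ge p^{2(A+2)}$. This contradicts the propagator bound $p/\sigma^2\le p^{A+2}$, and the claim follows.

At these times, E.1 gives $|\langle\lambda,\tilde y\rangle_n|\le\Theta\|B_q\|_*+\tilde O(1/\mu)$, which is small. At the other times it is at most $1$. For $t\ge t_0$, those times fill at most a $Cp^{-\iota}$ fraction of $[0,t]$. ∎

### A.8 Proof of Lemma 4.10

By Lemma 4.1 and E.4, $\|F_t\|_{L^2}=\tilde O(1)$ and $\mathcal D=\tilde O(1)$. Then E.5 and E.2 give
$$\langle\xi,f\rangle_n=\langle H,M\rangle+\tilde O(\omega),\qquad E=G_{\lambda-\gamma\xi}+\bar\lambda\Pi+E',\qquad\|E'\|_*=\tilde O(\mu^2),\tag{17}$$
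where $E'=G-\Pi G\Pi$ has rank at most $2d$. Terms involving $\bar\lambda$ go into $\mathrm{err}$, by Lemma 4.1(c).

**Part (a).** Convexity gives $L(f)\le L(s(0)\tilde y)+\langle\lambda,s(0)\tilde y-f\rangle_n$. Up to negligible terms, (2) gives
$$\int_0^{t_0}\langle\lambda,f\rangle_n=\tfrac14(R(t_0)-R(0))\ge0.$$
Average over $[0,t_0]$, and use monotonicity of the loss and Lemma 4.9. This shows that $L(f(t_0))$ exceeds $L(s(0)\tilde y)$ by at most a small amount.

Also $\|U(t_0)-U(0)\|_F^2\le Ct_0$, and likewise for $P$. Hence $\mathcal D(t_0)\le Cp^{-\iota}$ and $|\langle H,M(t_0)\rangle|\le Cp^{-\iota/2}$. Finally, $\|f^\circ(t_0)-s(0)\tilde y\|_\infty\le Cp^{-\iota}$. With (17) and E.1, these bounds prove (a).

**Part (b).** Define
$$\mathcal B^\sharp=\bar L-L(f^\circ)+\gamma\big(\langle H,M\rangle-\langle\xi,f^\circ\rangle_n\big).$$
By (17), it differs from $\mathcal B$ by a small amount. The residual of $f^\circ$ is $\gamma\xi$, so $\frac d{dt}L(f^\circ)=-\gamma\langle\xi,\dot f^\circ\rangle_n$. Lemma 4.1(b) and (2) therefore give
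$$\dot{\mathcal B}^\sharp\le-\langle EU,GU\rangle+\dot\gamma\langle\xi,f-f^\circ\rangle_n+\mathrm{err}.$$
We expand the first term as
$$\langle EU,GU\rangle=\|EU\|_F^2+\gamma\langle EU,H\Delta\rangle+\gamma\langle E\Delta,HP\rangle+\langle E,\dot M^\circ\rangle.$$
The second term here is at most $\frac12\|EU\|_F^2+C\omega\mathcal D$ in absolute value. By (17), Lemma 4.2 and $\beta^2\tau=\omega\bar r$, the third is at most
$$C\omega\sqrt\tau\,\|\Delta\|_F\|E\|_F\le C\omega\sqrt{\bar r\,\mathcal B\,\mathcal D}+\tilde O(\omega\mu^2/\beta)+\mathrm{err}$$
in absolute value. The $\tilde O$ term goes into $\mathrm{err}$ by (A5).

By (4), the last term equals $\dot r\langle\lambda-\gamma\xi,\xi\rangle_n$ up to $\mathrm{err}$. By Lemma 4.9 and E.1, it also equals $\langle\lambda-\gamma\xi,\dot f^\circ\rangle_n$ up to $\mathrm{err}$. Write $\ell''$ for the vector of second derivatives of the loss at $f^\circ$, so that $\dot\gamma\xi=-\ell''\dot f^\circ$. The terms not yet bounded then sum to
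$$-\big\langle\lambda-\gamma\xi+\ell''(f-f^\circ),\ \dot f^\circ\big\rangle_n.$$
For the logistic loss, $|\partial_f^3\ell|\le\partial_f^2\ell$. Comparing Taylor remainders in integral form bounds this expression by $\|\dot f^\circ\|_\infty\mathcal B\le C\omega\sqrt{\bar r}\,\mathcal B$. This proves the first inequality.

The second follows from $\dot\Delta_\pm=\pm(\gamma H\Delta_\pm+EU_\pm)$ and Young's inequality.

**Part (c).** Since $\|f^\circ\|_\infty\le C$, the $i$th summand of $\mathcal B$ is at least $c\min(|f_i-f_i^\circ|,|f_i-f^\circ_i|^2)$. This gives the first bound.

For the second, apply E.4 to $F_t-sq-(z^\top M^\circ z-\operatorname{tr}M^\circ)$. By (4) and E.1, its training values are $f-f^\circ$ up to small errors. By (3), its matrix has nuclear norm at most
$$C(1+\|\Delta\|_F^2+\|\Delta\|_F\|P\|_F)\le C(1+\sqrt{\mathcal D}/\omega).$$
Finally, $\|M^\circ\|_F=\tilde O(1/\beta)$ is small. ∎

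### A.9 Proof of Lemma 4.11

**Part (a).** We have
$$\dot Y_\pm=\gamma(\pm H-2\varsigma\omega)Y_\pm\pm E\big(Y_\pm+P_\pm/\sqrt{\omega\bar r}\big).$$
Put $N_\pm=(I+Y_\pm Y_\pm^\top)^{-1}$, so that $\dot{\mathcal J}=2\omega^2\langle NY,\dot Y\rangle$. By Lemma 4.2, the first term of $\dot Y$ contributes at most $\tilde O(\omega\epsilon)\mathcal J$. The second contributes $2\omega^2\sum_\pm\pm\langle E,B_\pm+B'_\pm\rangle$, where
$$B_\pm=N_\pm Y_\pm Y_\pm^\top,\qquad B_\pm'=N_\pm Y_\pm P_\pm/\sqrt{\omega\bar r}.$$
Since $x/(1+x)\le\log(1+x)$ and $\|P_\pm\|_2^2\le2\omega\bar r/\beta^2$,
$$\|B_\pm\|_2\le1,\quad\|B_\pm\|_*\le\mathcal J/\omega^2,\qquad\|B'_\pm\|_2\le C/\beta,\quad\|B'_\pm\|_*\le C\sqrt{\mathcal J}/\omega^2.$$
For $\mathcal J\le1$, (17) and E.3 bound this contribution by
$$C\omega\|\lambda-\gamma\xi\|_n\sqrt{\mathcal J}+\tilde O\big(\omega\beta^{-1/2}+\omega^2\mu^2\big)+C|\bar\lambda|.$$
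The last two terms go into $\mathrm{err}$.

**Part (b).** Let $\zeta=\Lambda^{-1/4}$, and let $x$ be an eigenvalue of $\Delta_\pm\Delta_\pm^\top$. If $x\ge\omega/\zeta$, then $\omega x\le\zeta x^2$. Otherwise, concavity of the logarithm gives
$$\omega x\le\frac{\omega^2}\zeta\cdot\frac{\log(1+x/(\omega\bar r))}{\log(1+1/(\zeta\bar r))}.$$
Summing over eigenvalues,
$$\mathcal D\le\zeta\sum_\pm\|\Delta_\pm\Delta_\pm^\top\|_F^2+\frac{\mathcal J}{\zeta c_0\Lambda}.$$
By (2), $\sum_\pm\|U_\pm U_\pm^\top\|_F^2=4\|M\|_F^2+2p\sigma^4$. The triangle inequality for the Schatten $4$-norm therefore bounds the sum above by $C(\|M\|_F^2+p\tau^2)$.

Since $\|B_q\|_F\le C/\mu^2$, Lemma 4.10(c) bounds this by $C(\mathcal B+\mathcal D)$ plus a small term. Absorbing $C\zeta\mathcal D$ into the left side proves the claim. ∎

## B Beyond the Kernel Regime: Proof of Proposition 3.3

At the final time in both proofs, $r\ge1/2$ and the network's matrices satisfy $\omega\|U-P\|_F^2=o(1)$. By (3), $R\ge c/\omega$, whereas $R(0)=2\rho/\omega$. Lemma 4.1(d) completes the proof. ∎
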